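# An Almost Linear Break Point Algorithm for Quadratic Resource Allocation on Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

The subject of this paper is the minimization of a separable convex quadratic function whose variables have finite bounds and consume a resource that must be routed, at no cost, through a capacitated network. The continuous quadratic knapsack problem is the case of a star. For networks of size $n$ and any fixed treewidth, we give a deterministic algorithm that finds an exact solution in time $O(n\log\log^* n)$ in the real arithmetic model. The Hessian may be singular. The result covers series-parallel networks, as well as nested and tree constraints, for which the published bound has been $O(n\log n)$. The same running time is obtained for weighted isotonic regression and total variation denoising, with absolute or squared loss, on graphs of fixed treewidth. The algorithm is a monotone break point search on a coarse model of the problem, together with a rule that refines the model only where an optimal multiplier is certain to lie. A strictly linear bound is not proved.

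Categories and Subject Descriptors: Mathematics of Computing [**Continuous optimization**]: Quadratic programming

General Terms: Algorithms; Theory

Additional Key Words and Phrases: quadratic knapsack, resource allocation, break point search, treewidth, parametric minimum cut, isotonic regression

## 1. INTRODUCTION

Let $G=(V,\mathcal A)$ be a directed graph and let $n=|V|+|\mathcal A|$. We study the *quadratic resource allocation problem with network constraints*:

$$
\begin{aligned}
\min_{\mathbf x,\mathbf z}\quad &\sum_{i\in V}\left(\tfrac12 d_ix_i^2-y_ix_i\right)\\
\text{subject to}\quad &\boldsymbol\ell\le\mathbf x\le\mathbf u,\qquad \mathbf r\le\mathbf z\le\mathbf s,\\
&\sum_{e\text{ enters }i}z_e-\sum_{e\text{ leaves }i}z_e=a_ix_i\quad(i\in V).
\end{aligned}\tag{1}
$$

All data are finite real numbers, with $\mathbf a>\mathbf 0$, $\mathbf d\ge\mathbf 0$, $\boldsymbol\ell\le\mathbf u$, and $\mathbf r\le\mathbf s$. A vertex with $\ell_i=u_i=0$ is a junction, and one with $a_i=1$ and $\ell_i=u_i=-b$ supplies $b$ units.

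If $G$ is a star with the supply at its center and the arc bounds cannot bind, then (1) is the quadratic knapsack problem. If $G$ is a tree directed away from the supply, then (1) places lower and upper bounds on $\sum_{i\in I}a_ix_i$ for every set $I$ of a laminar family. A path gives nested constraints.

The dual of (1) has one multiplier for each vertex. It amounts to minimizing

$$
\Phi(\boldsymbol\lambda)=\sum_{i\in V}\phi_i(\lambda_i)+\sum_{e=(i,j)\in\mathcal A}\max\{r_e(\lambda_j-\lambda_i),\,s_e(\lambda_j-\lambda_i)\},\tag{2}
$$

where each $\phi_i$ is convex and piecewise quadratic. With $\mathbf r=-\mathbf s$, this is total variation denoising, also called the fused lasso. With order constraints in place of the arc terms, it is isotonic regression.

For the knapsack problem, a single multiplier must be located among $2n$ break points. Brucker [1984] showed that a median search does this in linear time, so sorting is unnecessary. The hybrid algorithm of Davis, Hager, and Hungerford [2016], which is our starting point, brackets the multiplier by Newton-type steps and then crosses the remaining break points in order with a heap. It allows $d_i=0$. Each break point crossed costs logarithmic time, so the search is efficient when the bracket is good.

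With more constraints, the logarithm has persisted. Hochbaum and Hong [1995] obtained $O(n\log n)$ for nested and tree constraints, and treated general networks by parametric maximum flow [Gallo et al. 1989]. Later algorithms for two-sided nested constraints [Vidal et al. 2019; Schoot Uiterkamp et al. 2021] also take $O(n\log n)$ time when the number of constraints is proportional to $n$.

For (2), linear time is known on a path when each $\phi_i$ is a single quadratic [Best and Chakravarti 1990; Johnson 2013]. Kolmogorov, Pock, and Rolinek [2016] reached $O(n\log\log n)$ on a path with piecewise linear $\phi_i$. On trees, the best published bounds known to us are $O(n\log n)$, for both squared and absolute loss [Pardalos and Xue 1999; Stout 2013; Kolmogorov et al. 2016]. On graphs of bounded treewidth, a parametric search for *one* critical value can be done in linear time [Fernández-Baca and Slutzki 1997], but (2) may have $\Omega(n)$ distinct optimal multipliers.

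We remove almost all of the logarithmic factor, for every fixed treewidth. Trees have treewidth one, and series-parallel and outerplanar graphs have treewidth at most two.

THEOREM 1.1. *Suppose that the undirected graph underlying $G$ has treewidth at most a fixed constant. A deterministic algorithm either solves (1) or reports that it is infeasible in time $O(n\log\log^* n)$.*

THEOREM 1.2. *Let $G$ be as in Theorem 1.1. Suppose that each $\phi_i:\mathbb R\to\mathbb R$ is convex and is given by a bounded number of linear or quadratic pieces. For finite $\alpha_0<\beta_0$, a minimizer of (2) over $[\alpha_0,\beta_0]^V$ can be computed deterministically in time $O(n\log\log^* n)$. This remains true if $\lambda_j\le\lambda_i$ is required for some or all arcs $(i,j)$.*

For regression with weighted absolute or squared loss, one may take any $[\alpha_0,\beta_0]$ that contains the observations.

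Like Kolmogorov et al. [2016], we divide the problem into small blocks and first compute the multipliers on their boundaries. If each block is evaluated at all the trial values of a global search, much of the work of sorting its break points gets done anyway, and a factor $\log\log n$ results. In our search, each block instead reports its behavior at the right end of its own current bracket. Whenever this coarse model predicts that a group of multipliers has been reached, we refine the adjacent block whose bracket extends farthest to the right.

The central observation is that this bracket must contain a true multiplier of that block. Each block therefore performs only a constant number of median searches, however many multipliers there are elsewhere. For a single multiplier, the rule resembles the familiar one for selection from several sorted arrays.

Section 2 reduces both theorems to a threshold problem. Section 3 constructs the brackets for one block, and Section 4 presents the monotone search. Section 5 combines these parts into a hybrid algorithm.

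**Notation.** Time is measured on a random access machine with unit cost for real addition, subtraction, multiplication, division, and comparison. Constants in $O(\cdot)$ may depend on the treewidth. We write $\log x$ for $\max\{1,\log_2x\}$, and $\log^*x$ for the number of applications of $\log_2$ needed to reduce $x$ to at most 1. The left limit of $f$ at $\beta$ is $f(\beta^-)$.

## 2. THE THRESHOLD PROBLEM

This section puts known principles into the form that we need. The monotonicity argument is due to Topkis [1978]. For the connection between separable convex minimization and parametric cuts, see [Fujishige 1980; Hochbaum 2001].

Fix a finite interval $[\alpha_0,\beta_0)$. A *factor* $f$ has a finite set $V_f$ of vertices, called its *scope*, and assigns a real number $f(S,t)$ to each $S\subseteq V_f$ and $t\in[\alpha_0,\beta_0)$. We require two properties. First, finitely many *break points* divide the interval into pieces, closed on the left and open on the right, on which every $f(S,\cdot)$ is affine. Second,

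$$
f(S\cup T,t)+f(S\cap T,t')\le f(S,t)+f(T,t')\qquad\text{whenever }t\le t'.\tag{3}
$$

Thus $f(\cdot,t)$ is submodular, and $f(T,t)-f(S,t)$ is nondecreasing in $t$ when $S\subseteq T$. By passing to the limit, (3) also holds for left limits, where $\beta^-$ is ordered just before $\beta$.

A factor is stored as a sorted array of break points and coefficients. For a general set $S$, we write $f(S,t)$ for $f(S\cap V_f,t)$. A sum of factors is again a factor.

LEMMA 2.1. *Let $E$ be a factor with scope $X$ and $\nu$ break points, and let $P\subseteq X$. For $\sigma\subseteq P$, define*

$$
F(\sigma,t)=\min\{E(S,t):S\subseteq X,\ S\cap P=\sigma\}.
$$

1. *There is a unique smallest minimizer $S(\sigma,t)$. If $\sigma'\subseteq\sigma$ and $t\le t'$, then $S(\sigma',t')\subseteq S(\sigma,t)$.*
2. *For each $t$, the set $S(\sigma,\cdot)$ is constant on some interval $[t,t+\epsilon)$.*
3. *$F$ is a factor with at most $\nu+2^{|P|}|X|$ break points.*

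PROOF. Let $t\le t'$, and let $S$ and $T$ attain $F(\sigma,t)$ and $F(\sigma',t')$, for arbitrary $\sigma$ and $\sigma'$. Then

$$
F(\sigma\cup\sigma',t)+F(\sigma\cap\sigma',t')\le E(S\cup T,t)+E(S\cap T,t')\le F(\sigma,t)+F(\sigma',t').
$$

Hence $F$ satisfies (3). If $\sigma'\subseteq\sigma$, the two ends are equal, so $S\cap T$ attains $F(\sigma',t')$. Taking $\sigma'=\sigma$ and $t'=t$ shows that minimizers are closed under intersection. Taking $S$ and $T$ to be the smallest minimizers gives $T\subseteq S$. This proves part 1.

By right continuity, every minimizer at a point slightly to the right of $t$ is a minimizer at $t$, and hence contains $S(\sigma,t)$. Together with part 1, this proves part 2.

Finally, each of the $2^{|P|}$ sets $S(\sigma,\cdot)$ changes at most $|X|$ times, and $F$ is affine between these changes and the break points of $E$. □

Given a collection of factors with sum $E$, let $S(t)$ be the smallest unconstrained minimizer of $E(\cdot,t)$. By Lemma 2.1, there are unique *thresholds* $\lambda_v\in[\alpha_0,\beta_0]$ such that

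$$
S(t)=\{v:\lambda_v>t\}\qquad(\alpha_0\le t<\beta_0).\tag{4}
$$

An *instance of width $w$* is a collection of factors that form the nodes of a tree of maximum degree three, subject to the following conditions:

- The factors containing any given vertex form a subtree.
- Adjacent factors share at most $w$ vertices.
- Every scope has at most $3w$ vertices.

From now on, $w$ is fixed. Sections 3–5 prove the following result.

THEOREM 2.2. *For an instance of width $w$ with $n$ factors, each having a bounded number of break points, all thresholds can be computed deterministically in time $O(n\log\log^*n)$.*

**Proof of Theorem 1.2.** For each vertex $i$, let $f_i(\emptyset,t)=0$ and let $f_i(\{i\},t)$ be the right derivative of $\phi_i$ at $t$. For each arc $e=(i,j)$, let $f_e(\{j\},t)=s_e$ and $f_e(\{i\},t)=-r_e$, with the other two entries zero. Loops can be ignored. These are factors, since $\phi_i$ is convex and $r_e\le s_e$.

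Integrating each term shows that, for every $\boldsymbol\mu\in[\alpha_0,\beta_0]^V$,

$$
\Phi(\boldsymbol\mu)=\Phi(\alpha_0\mathbf 1)+\int_{\alpha_0}^{\beta_0}E(\{i:\mu_i>t\},t)\,dt.\tag{5}
$$

The threshold vector minimizes the integrand at every $t$, so it minimizes $\Phi$ over the box.

To impose $\lambda_j\le\lambda_i$, add an arc $(i,j)$ with $r=0$ and with $s$ greater than twice the sum of $\sup|f|$ over the original factors. No minimizer of $E(\cdot,t)$ then contains $j$ without $i$. The thresholds therefore satisfy the constraint, and the added term vanishes on all vectors that satisfy it.

A tree decomposition with $O(n)$ bags of bounded size can be found in linear time [Bodlaender 1996]. By duplicating bags, we may assume that the tree has maximum degree three and that each factor has its own bag. Enlarge its scope to that bag, and put zero factors on the remaining bags. Theorem 2.2 now applies. □

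**Proof of Theorem 1.1.** We use the theorem of Hagerup et al. [1998] that a maximum flow, including the flow on each arc, can be computed in linear time in a network of bounded treewidth. Finding a point that satisfies constraints of the form in (1) is a circulation problem on $G$ with one added vertex. The usual reduction to maximum flow adds two more. Hence feasibility can be decided, and a feasible point found, in linear time.

Assume that (1) is feasible. The Lagrangian dual function for the conservation equations is $-\Phi$, with

$$
\phi_i(t)=\max\{(y_i-ta_i)x-\tfrac12d_ix^2:\ \ell_i\le x\le u_i\}.
$$

The break points of $\phi_i$ are $(y_i-d_iu_i)/a_i$ and $(y_i-d_i\ell_i)/a_i$. Its slope is $-a_iu_i$ to their left and $-a_i\ell_i$ to their right. Choose $\alpha_0$ below and $\beta_0$ above all break points, and compute the thresholds $\boldsymbol\lambda$.

To see that $\boldsymbol\lambda$ minimizes $\Phi$ on all of $\mathbb R^V$, let $\kappa(S)$ be the sum of the arc factors. This is the largest possible net flow into $S$, so a feasible $\mathbf x$ satisfies $\sum_{i\in S}a_ix_i\le\kappa(S)$ and $\sum_{i\in V}a_ix_i=0$. Consequently,

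$$
\begin{aligned}
E(S,t)-E(\emptyset,t)&=\kappa(S)-\sum_{i\in S}a_i\ell_i\ge0&&(t\ge\beta_0),\\
E(S,t)-E(V,t)&=\kappa(S)+\sum_{i\notin S}a_iu_i\ge0&&(t<\alpha_0).
\end{aligned}
$$

Thus $\boldsymbol\lambda$ still minimizes the integrand in (5) when the interval is enlarged arbitrarily, and it is dual optimal.

By duality for convex quadratic programs, the solutions of (1) are the feasible points that minimize the Lagrangian at $\boldsymbol\lambda$. The latter condition restricts each $x_i$ and $z_e$ to an explicit interval, possibly a single point. One more feasibility computation produces a solution. □

## 3. CONTRACTION AND BRACKETS

A *cluster* is a connected set $C$ of nodes of the tree with at most three tree edges leaving it. Its *boundary* $\partial C$ consists of the vertices that occur both inside and outside $C$. Thus $|\partial C|\le3w$.

Applying Lemma 2.1 to the sum of the factors in $C$, with $P=\partial C$, gives a factor $f_C$, the *contraction* of $C$. If the tree is partitioned into clusters, their contractions form an instance of width $w$. Its minimizers are the restrictions of the original minimizers, so the surviving vertices keep their thresholds.

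The next lemma is a version of the tree partition in [Frederickson 1997].

LEMMA 3.1. *A tree of maximum degree three with $m>k$ nodes can be partitioned in time $O(m)$ into at most $8m/k$ clusters, each with at most $k$ nodes.*

PROOF. Root the tree. Working upward, mark a node if it and the unmarked nodes connected to it from below through unmarked nodes number more than $k$. At least one and at most $m/k$ nodes are marked. Now mark the lowest common ancestors of marked nodes, which at most doubles their number.

Every component of unmarked nodes has at most $k$ nodes, at most one marked neighbor below it, and at most one above it. Take these components and the marked singletons as clusters. There are at most three components per marked node. □

By a *round of contraction*, we mean applying Lemma 3.1 with $k=32$ and contracting each cluster. If $m\le32$, the whole tree is one cluster. Repeated rounds define a *hierarchy* of $O(m)$ clusters of the original tree, with height $O(\log m)$ and at most 32 children per cluster.

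When rounds are performed inside a cluster $C$, we never eliminate vertices of $\partial C$. Scopes then have at most $6w$ vertices, and the last round yields $f_C$. A round on $m$ factors with $\nu$ break points in total takes time $O(m+\nu)$: merge the sorted arrays in each cluster, and on each piece take lower envelopes of a bounded number of affine functions. By Lemma 2.1, the round adds at most $cm$ break points, where $c=6w\,2^{6w}$.

Since $m$ decreases geometrically, we obtain the following.

LEMMA 3.2. *If a cluster $C$ has at most $k$ factors, each with a bounded number of break points, then $f_C$ has $O(k)$ break points and can be computed in time $O(k\log k)$.*

The same rounds, applied to numerical tables, evaluate $f_C(\cdot,t)$ in time $O(k)$ once the pieces containing $t$ are known.

The logarithm in Lemma 3.2 can be avoided if $f_C$ is needed only near a few points. The construction below is a prune-and-search procedure in the manner of [Megiddo 1984; Fernández-Baca and Slutzki 1997]. Its first phase uses the weighted median of medians, as in [Frederickson and Johnson 1982].

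PROPOSITION 3.3. *Let $C$ be a cluster of at most $k$ factors, each with at most $p\ge2$ break points. There is a rooted tree of intervals, called brackets, with the following properties.*

1. *The root is $[\alpha_0,\beta_0)$ and can be created in time $O(k)$. The height is $O(\log(kp))$.*
2. *Each bracket is either exact or coarse. An exact bracket is a leaf on which $f_C$ is affine, and it stores the coefficients. A coarse bracket $[\alpha,\beta)$ stores $f_C(\cdot,\beta^-)$ and has one or two children that partition it.*
3. *The children of a coarse bracket at depth $j$ can be created in time at most $T_j$, where $\sum_jT_j=O(k\log^2p)$.*

PROOF. Each bracket carries a tree of factors whose contraction agrees with $f_C$ on that bracket. Let $\nu$ count their break points in the interior of the bracket, with multiplicity. Medians and weighted medians are found in linear time by selection [Blum et al. 1973].

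**Phase 1.** At depths less than $j_0=\lceil\log_{4/3}p\rceil$, all brackets are coarse. They carry the original factors, represented by ranges of indices in the original arrays.

If $\nu=0$, create a single identical child. Otherwise, take the median of each nonempty range, weighted by the length of the range, and split at the weighted median of these values. At least $\nu/4$ break points lie weakly on each side, so each child has at most $3\nu/4$ in its interior. Binary search finds the new ranges in time $O(k\log p)$. At depth $j_0$ we have $\nu\le k$.

**Phase 2.** At depth $j_0$ and below, let $m$ be the number of factors carried, except that $m=0$ once the last round of contraction has been performed. Put $\mu=\nu+cm$. The bracket is exact if $\mu=0$.

To expand a coarse bracket, restrict its factors to the bracket and, if $m>0$, perform one round of contraction. At most $\mu$ interior break points result. Split at their median, or create a single child if there are none. Each child has $\nu'\le\mu/2$ and $m'\le m/4$, so $\mu'\le3\mu/4$. The time is $O(\mu)$, and initially $\mu=O(k)$.

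In both phases, evaluating the children's tables is within the stated time. Summing over the depths proves the proposition. □

The bracket tree is never built in full. The next section shows how to choose the few brackets that are expanded.

## 4. A MONOTONE SEARCH WITH COARSE BRACKETS

Consider an instance partitioned into $N$ clusters, now called *blocks*, each satisfying the hypotheses of Proposition 3.3. Let $U$ be the union of their boundaries. In this section,

$$
E(S,t)=\sum_Cf_C(S,t)\qquad(S\subseteq U),
$$

and $S(t)$ is its smallest minimizer. Our task is to find the thresholds of $U$.

The search maintains a value $\tau$, a set $R\subseteq U$ of vertices not yet fixed, and, for each block, an unexpanded *current bracket* $[\alpha_C,\beta_C)$ containing $\tau$. For $t$ in all current brackets, define the model

$$
g_C(S,t)=\begin{cases}f_C(S,t)&\text{if the bracket is exact},\\ f_C(S,\beta_C^-)&\text{if it is coarse},\end{cases}
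\qquad \widehat E(S,t)=\sum_Cg_C(S,t).\tag{6}
$$

Each $g_C$ is affine in $t$ and satisfies (3). We extend it to $t=\beta_C$ by continuity. A block *meets* a set $W$ if $\partial C\cap W\ne\emptyset$.

---

**ALGORITHM 1:** Compute the thresholds of the boundary vertices.

**Input:** The blocks and the roots of their bracket trees.

**Output:** $\lambda_v$ for every $v\in U$.

Set $\tau=\alpha_0$ and $R=U$. While $\tau<\beta_0$, perform Step 1 and then the applicable one of Steps 2–4.

**Step 1.** Let $\widehat S$ be the smallest minimizer of $\widehat E(\cdot,\tau)$ over subsets of $R$. Put $W=R\setminus\widehat S$.

**Step 2 (advance).** If $W=\emptyset$, choose $\tau'$ with $\tau<\tau'\le\min_C\beta_C$ such that $R$ remains the smallest minimizer of the model on $[\tau,\tau')$. Set $\tau=\tau'$. Every block with $\beta_C=\tau<\beta_0$ moves to its unexpanded bracket beginning at $\tau$.

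**Step 3 (refine).** If some block meeting $W$ has a coarse bracket, choose such a block with the **largest** $\beta_C$. Expand its bracket and move to the child containing $\tau$.

**Step 4 (fix).** If $W\ne\emptyset$ and every block meeting $W$ has an exact bracket, set $\lambda_v=\tau$ for $v\in W$ and remove $W$ from $R$.

On termination, set $\lambda_v=\beta_0$ for $v\in R$.

---

The choice of $\tau'$ is specified in the proof of Theorem 4.3. Keeping the unvisited right siblings on a stack makes each move in Step 2 take constant time.

The model evaluates different blocks at different parameters. Nevertheless, its minimizer gives exact information about the true problem.

LEMMA 4.1. *Suppose that $\lambda_v\le\tau$ for all $v\in U\setminus R$.*

1. *If $\tau\le t<\min_C\beta_C$ and $R$ is the smallest minimizer of $\widehat E(\cdot,t)$ over subsets of $R$, then $S(t)=R$.*
2. *Let $W$ be as in Step 1. If $\tau\le t\le\beta_0$ and $\beta_C\le t$ for every block with a coarse bracket that meets $W$, then $\lambda_v\le t$ for all $v\in W$.*

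PROOF. **Part 1.** Put $S=S(t)$, which is a subset of $R$ by (4). Each block is evaluated in (6) at a parameter at least $t$. Hence (3) gives

$$
\widehat E(R,t)-\widehat E(S,t)\ge E(R,t)-E(S,t)\ge0.
$$

Thus $S$ also minimizes the model, and $S=R$.

**Part 2.** The assertion is trivial if $t=\beta_0$. Otherwise, put $T=S(t)\subseteq R$. A block meeting $W$ is evaluated in $\widehat E(\cdot,\tau)$ at a parameter at most $t$. By (3),

$$
g_C(\widehat S\cup T,\tau)-g_C(\widehat S,\tau)\le f_C(T,t)-f_C(\widehat S\cap T,t).\tag{7}
$$

On each side of (7), the two sets differ exactly in $T\cap W$. For a block that does not meet $W$, both sides are therefore zero, whatever its bracket may be. Summing over all blocks gives

$$
0\le\widehat E(\widehat S\cup T,\tau)-\widehat E(\widehat S,\tau)\le E(T,t)-E(\widehat S\cap T,t).
$$

Hence $\widehat S\cap T$ minimizes $E(\cdot,t)$. Since $T$ is the smallest minimizer, $T\subseteq\widehat S$. Thus $T\cap W=\emptyset$, and (4) completes the proof. □

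PROPOSITION 4.2. *Every value assigned by Algorithm 1 is correct. If it expands a bracket $[\alpha,\beta)$ of a block $C$, then $\lambda_v\in[\alpha,\beta]$ for some $v\in\partial C$. In particular, it expands at most $6w$ brackets of each block at each depth.*

PROOF. We maintain the following invariant: the vertices outside $R$ have received their correct thresholds, which are at most $\tau$, and the vertices in $R$ have thresholds at least $\tau$. This holds initially. Step 2 preserves it by part 1 of Lemma 4.1. Step 4 preserves it by part 2 with $t=\tau$. Step 3 changes neither $R$ nor $\tau$.

Suppose that Step 3 expands $[\alpha,\beta)$ in block $C$, and choose $v\in\partial C\cap W$. Since $\beta$ is the largest right end among the coarse brackets of blocks meeting $W$, part 2 applies with $t=\beta$. Hence

$$
\alpha\le\tau\le\lambda_v\le\beta.
$$

A block has at most $3w$ boundary thresholds, and each lies in the closures of at most two brackets of a given depth. □

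It remains to implement Steps 1 and 2. We use a kinetic data structure in the sense of Basch et al. [1999].

THEOREM 4.3. *Algorithm 1 can be implemented to run in time*

$$
O\big(Nk\log^2p+N\log(kp)\log^2N\big).
$$

PROOF. By Propositions 3.3 and 4.2, all expansions take time $O(Nk\log^2p)$. Say that a block is *updated* when its current bracket changes or one of its boundary vertices leaves $R$. The number of updates is $Q=O(N\log(kp))$.

**Part 1: the stored minimizers.** Build a hierarchy over the tree of blocks, with the blocks as leaves. Its root has empty boundary. For each cluster $H$ in the hierarchy and each $\sigma\subseteq\partial H\cap R$, we represent the smallest minimizer of $\sum_{C\subseteq H}g_C(\cdot,\tau)$ among sets of unfixed vertices of $H$ that agree with $\sigma$ on $\partial H$.

Let $Y_H$ consist of the vertices that are in the boundary of a child of $H$ but not in $\partial H$. Each $\rho\subseteq Y_H\cap R$ determines a *candidate*, obtained by extending $\sigma\cup\rho$ with the stored minimizers of the children. There are $O(1)$ candidates. The required set, called the *winner*, is the candidate of least cost at $\tau$, with ties broken by least cardinality. For the winner, we store:

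- the set $\rho$, and its cost as an affine function of $t$;
- the number of unfixed vertices of $H$ outside $\partial H$ that it omits;
- among the blocks of $H$ that have a coarse bracket and contain an omitted unfixed vertex, one with largest $\beta_C$, if there is one.

These items are computed from those of the children in constant time. After an update, we recompute the affected blocks and their ancestors, at a cost of $O(\log N)$ per block. The root tells us whether $W$ is empty and identifies the block for Step 3. In Step 4, we list $W$ in time $O(|W|\log N)$ by descending only where a stored count is positive.

**Part 2: advancing $\tau$.** The *expiry* of $H$ is the first $t>\tau$ at which, for some $\sigma$, a candidate that now costs strictly more than the winner ties with it. Each cluster also stores the minimum of the expiries and right bracket ends in its subtree. In Step 2, take $\tau'$ to be this minimum at the root.

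The winners remain valid on $[\tau,\tau')$, by induction from the leaves. Indeed, a candidate that costs strictly more continues to do so. A candidate tied with the winner is a minimizer and hence contains the winner. By (3), its excess cost cannot decrease, and it continues to lose the tie-break.

The same argument applies at $\tau'$ to every cluster with no expiry at $\tau'$ in its subtree. We therefore locate the expiring clusters by descending from the root, and recompute them and their ancestors at $\tau'$, from the bottom up. This costs $O(\log N)$ per expiry. Only afterward do we change the brackets that end at $\tau'$.

**Part 3: the number of expiries.** Suppose that $H$ expires because the candidate given by $\rho'$ ties with the winner given by $\rho$. The excess cost of that candidate has decreased, so by (3) it does not contain the winner. It follows that $\rho\not\subseteq\rho'$. Otherwise, part 1 of Lemma 2.1, whose proof uses only (3), would give containment in every child.

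By continuity, both sets are minimizers at the expiry. The new winner lies in their intersection, so $\rho$ is replaced by a proper subset. As long as no block in $H$ is updated, winners only shrink as $\tau$ increases, again by Lemma 2.1. Hence $H$ expires $O(1)$ times between consecutive updates of its blocks.

Each block belongs to $O(\log N)$ clusters, so there are $O(N+Q\log N)$ expiries in all. Every iteration except possibly the last causes an update or an expiry. The algorithm therefore terminates, and the work outside the bracket trees is $O((N+Q)\log^2N)$. □

*Remark 4.4.* Algorithm 1 does visit the $O(N)$ boundary thresholds in sorted order. We can afford this by making $N$ smaller than the instance by a power of a logarithm. Proposition 4.2 prevents the search from also sorting the break points inside the blocks.

## 5. THE HYBRID ALGORITHM

Once the boundary thresholds are known, the blocks become independent problems of the same kind.

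LEMMA 5.1. *Suppose that the thresholds of a set $U$ of vertices are known, and put $U(t)=\{v\in U:\lambda_v>t\}$. Replace each factor $f$ by*

$$
\widetilde f(S,t)=f(S\cup U(t),t)\qquad(S\subseteq V_f\setminus U).
$$

*Then $\widetilde f$ is a factor with at most $|V_f\cap U|$ additional break points, and the thresholds of the remaining vertices are unchanged.*

PROOF. If $t\le t'$, then $U(t')\subseteq U(t)$. Inequality (3) for $f$, applied to $S\cup U(t)$ and $T\cup U(t')$, is therefore inequality (3) for $\widetilde f$. New break points occur only at thresholds of vertices in $V_f\cap U$.

The smallest minimizer $S(t)$ of the original instance agrees with $U(t)$ on $U$. Hence $S(t)\setminus U$ is the smallest minimizer of the new instance. □

THEOREM 5.2. *For an instance of width $w$ with $n$ factors, each with at most $p\ge2$ break points stored in sorted order, all thresholds can be computed in time*

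$$
O(np+n\log^2p\,\log^*n).
$$

PROOF. Choose a constant $m_0$ such that $\lceil\log^3m\rceil\le m/2$ for all $m>m_0$. An instance with $m\le m_0$ factors has a bounded number of vertices. It is solved in time $O(p)$ by merging its break points and comparing all vertex sets on each piece.

If $m>m_0$, use Lemma 3.1 with $k=\lceil\log^3m\rceil$ to obtain $N\le8m/k$ blocks. Theorem 4.3 gives their boundary thresholds in time

$$
O\!\left(m\log^2p+\frac mk\log(kp)\log^2m\right)=O(m\log^2p).
$$

Apply Lemma 5.1, rewriting only the factors that contain a boundary vertex. The blocks now have no vertices in common, and we solve each recursively.

A factor loses a vertex whenever it is rewritten. Over the entire recursion, it is therefore rewritten at most $3w$ times and never has more than $p+3w$ break points. All rewriting and all base cases together cost $O(np)$.

The instances at any one depth contain at most $n$ factors in total. Since their size falls from $m$ to at most $\lceil\log^3m\rceil$, the depth is $O(\log^*n)$. This proves the bound. □

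The coefficient of $\log^*n$ in Theorem 5.2 grows only polylogarithmically with $p$. It pays, then, to begin by contracting very small clusters completely.

**Proof of Theorem 2.2.** We may assume that $n$ exceeds a suitable constant. Put $k=(\log^*n)^2$ and proceed in three phases.

**Phase 0.** Partition the instance into $O(n/k)$ clusters of at most $k$ factors, and compute their contractions by Lemma 3.2. This takes time $O(n\log k)$. The result has $O(n/k)$ factors, each with $O(k)$ break points.

**Phase 1.** Apply Theorem 5.2 to the contracted instance. The time is

$$
O\!\left(n+\frac nk\log^2k\,\log^*n\right)=O(n).
$$

**Phase 2.** Substitute the resulting boundary thresholds into the original factors by Lemma 5.1. Solve each cluster by Theorem 5.2 with $p=O(1)$. The total time is $O(n\log^*k)$.

Phase 0 dominates, and $\log k=O(\log\log^*n)$. □

*Remark 5.3.* A monotone parametric minimum cut problem has arcs from the source with nonincreasing capacities, arcs to the sink with nondecreasing capacities, and constant capacities elsewhere. Its cut function satisfies (3). Suppose that the network has fixed treewidth and that the capacities are finite, right continuous, and affine on a bounded number of pieces. Then Theorem 2.2 finds, for every vertex, where in a given finite parameter interval it leaves the smallest source side. These values are returned by vertex and not in sorted order.

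## 6. CONCLUSIONS

Separable convex quadratic resource allocation with finite bounds can be solved deterministically in time $O(n\log\log^*n)$ on every network of fixed treewidth, even when the Hessian is singular. The same bound holds for the piecewise quadratic regression problems of Theorem 1.2. The cost of sorting, long known to be avoidable for one knapsack constraint, is thus almost entirely avoidable for nested, tree, and series-parallel network constraints.

The analysis falls short of linear time by the factor $\log\log^*n$, which comes from Phase 0. The constants grow exponentially with the width, and no claim is made about practical speed. Convex costs on the arc flows, as in [Tamir 1993], are not covered, because the level set formula (5) no longer applies.
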